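# Envy-Freeness by Parts beyond Additive Utilities: A Linear Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation of goods and bads is envy-free by parts (EF1³) if it is EF1 on the goods, on the bads and as a whole. Aleksandrov and Walsh proved that such allocations exist with additive utilities. We consider utilities that are a monotone value for goods minus a monotone cost for bads. If the costs are additive, EF1³ is still achievable. If each cost function has just one setup charge, it can fail by a linear margin. For every $n\ge100$, we construct a problem with $n$ agents, one good and fewer than $4n/3$ items in which every EF1 allocation gives more than $n/100$ bads to one agent and at most one bad to most others. The bads are then not even EF$k$ for any $k\le n/100-1$. In terms of the number of items, this is optimal up to a constant factor. We also prove an upper bound: with one good, monotone costs and a prime-power number $n$ of agents, some EF1 allocation divides the bads EF$k$ with $k=3n^4$.

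## 1 Introduction

When a group shares both benefits and duties, a fair total can hide a very uneven division of the duties. Envy-freeness up to one item (EF1) allows one agent to receive a valuable good together with a long list of bads. To exclude this, Aleksandrov and Walsh [2] introduced *envy-freeness by parts*, EF1³, which asks for EF1 on the whole allocation, on its goods and on its bads. Their first theorem states that EF1³ is always achievable with additive utilities.

Additivity is not needed for any one of these three requirements. EF1 allocations exist for monotone goods [13], for monotone bads, and for their mixtures [6]. It is therefore natural to expect that the three can still be met together, or at least that a small relaxation on the bads is enough. We show that both expectations are false.

We list guarantees in the order whole, goods, bads, and write EF$k$ for envy-freeness up to $k$ items. The properties of interest are related as follows.

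$$\text{EF1}^3\Rightarrow\text{EF1-EF1-EF}k\Rightarrow\text{EF1}\qquad\qquad \text{EF1}^3\Rightarrow\text{EF2-EF1-EF1}$$

Throughout, agents agree on which items are goods and which are bads. Utilities are *separable*: a value for the goods minus a cost for the bads. We compare three domains of costs: *additive* costs, *setup* costs (additive apart from one fixed charge, such as fetching a machine that serves many tasks) and *general monotone* costs.

Our main result is a lower bound for setup costs. With $n\ge100$ agents and one good, EF1-EF1-EF$k$ can be impossible for every $k\le n/100-1$. The problem has $O(n)$ items, so overall EF1 can force a constant fraction of all bads on a single agent. By contrast, EF2-EF1-EF1 is always achievable. Allowing one more removal from the whole thus saves a linear number of removals from the bads.

Sections 2, 3 and 4 contain related work, definitions and an illustration. Section 5 shows that EF1³ is achievable with additive costs and arbitrary monotone values. Section 6 proves the lower bound. Section 7 treats general monotone costs. There we give an explicit, almost additive problem without an EF1³ allocation for every $n\ge8$. We also prove the upper bound $k\le3n^4$ for one good and prime-power $n$. Section 8 summarizes.

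## 2 Related work

For additive utilities, the EF1³ algorithm of [2] builds on the double round-robin algorithm of Aziz et al. [4]. That algorithm arranges for the envy over goods and the envy over bads to point in opposite directions. Cookson, Ebadian and Shah [9] study fairness on each of several parts and on their union, for additive goods. Aziz, Lu, Mackenzie and Suzuki [5] prove that additive mixed manna has an EF1 allocation that is envy-freeable, and hence has no envy cycle.

The closest non-additive work is by Bhaskar, Sricharan and Vaish [6]. They observed that resolving an envy cycle can destroy EF1 for bads. By resolving only top-trading cycles, they obtained EF1 for doubly monotone utilities, a class that includes ours. Their algorithm does not control how evenly the bads are spread. Our lower bound shows that no algorithm can. Bu et al. [7] study EF1 with prescribed directions of envy for non-additive goods.

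Other impossibility results beyond additivity concern stronger requirements on the whole allocation. These include EFX [1, 8], EF1 with Pareto-optimality [14], and EF1 with envy-freeability [16]. We are not aware of an earlier lower bound for envy-freeness by parts up to $k$ items.

Our tools come from several places. Lemma 3 is a standard random expander argument in the style of Pinsker [17]. Proposition 2 uses suitable families of orders, which go back to Dushnik [11] and Spencer [18]. Lemma 5 follows the necklace-splitting method [3], which has been applied to non-additive fair division in [10, 12].

## 3 Formal preliminaries

There are $n\ge2$ agents and $m$ indivisible items, split into *goods* $G$ and *bads* $B$. Agent $a$ has the *separable* utility

$$u_a(S)=v_a(S\cap G)-c_a(S\cap B).$$

The *value* $v_a$ and the *cost* $c_a$ are non-decreasing set functions that vanish on $\emptyset$. A good or bad is *pure* if, on its own, it has non-zero utility for every agent.

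We call $c_a$ a *setup cost* if it is the sum of a non-negative additive function and one term $\sigma\cdot\mathbf 1[S\cap E\neq\emptyset]$, where $\sigma\ge0$ and $E\subseteq B$. Such a function is a weighted coverage function, and so it is submodular.

An *allocation* $A=(A_1,\dots,A_n)$ is a partition of all items. A *partial* allocation may leave some items out. Agent $a$ *envies* agent $b$ if $u_a(A_a)<u_a(A_b)$.

**Definition 1 (EF$k$).** A possibly partial allocation $A$ is *envy-free up to $k$ items* if, for all agents $a,b$, there is $Z\subseteq A_a\cup A_b$ with $|Z|\le k$ and $u_a(A_a\setminus Z)\ge u_a(A_b\setminus Z)$.

Only two kinds of removal can help agent $a$: a bad from $A_a$, or a good from $A_b$. We write $A^+_a=A_a\cap G$ and $A_a^-=A_a\cap B$.

**Definition 2 (Envy-freeness by parts).** An allocation $A$ is *EF$j$-EF1-EF$k$* if $A$ is EF$j$, $A^+$ is EF1 and $A^-$ is EF$k$. The case $j=k=1$ is *EF1³*.

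When all items are pure, as in all our negative results, this is exactly the EF1³ of [2]. With a single good, $A^+$ is always EF1.

We use two lemmas repeatedly.

**Lemma 1.** *If $A^+$ and $A^-$ are EF1, then $A$ is EF2. If, in addition, no agent envies the same agent in both $A^+$ and $A^-$, then $A$ is EF1³.*

*Proof.* Fix $a$ and $b$. In each part where $a$ envies $b$, remove an item that ends this envy. Then add the inequalities for the two parts. □

**Lemma 2 ([6]).** *The bundles of an EF1 partial allocation can be reassigned so that it stays EF1 and some agent envies nobody. Giving any unallocated bad to such an agent preserves EF1.*

*Proof.* If everybody is envious, let each agent point to the owner of a bundle she likes most. Pass the bundles along a cycle of pointers. Agents on the cycle now envy nobody. Every other agent keeps her bundle and faces the same collection of bundles as before.

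If a non-envious agent then receives a bad, removing that bad ends any envy she has. For the other agents, her bundle has become weakly less attractive, with or without a removal. □

## 4 Further motivation

Suppose that Ann divides household tasks into errands and cleaning jobs. Each errand needs its own trip and costs her 10. Each cleaning job costs her 1, plus a single charge of 10 for fetching the equipment. There is also one prize, worth 10.

Let Ann have two tasks, and let Ben have a single task that Ann regards as an errand. To be EF1 towards Ben, Ann must be left with cost at most 10 after dropping one task. A lone cleaning job costs 11, so one of her tasks must be an errand. Her total cost is therefore at least 20.

Now let Cleo have the prize and five tasks that Ann regards as cleaning jobs. Ann's utility for Cleo's bundle is $10-15=-5$. Without the prize it is $-15$, which is still better than Ann's own bundle. If Ann drops a task instead, her utility is at most $-10$. So EF1 fails, although Cleo has many more tasks than Ann.

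To avoid this, Cleo can take one of Ann's errands, or all of Ann's errands can be kept away from agents who have a single task. Our construction makes the second option available to only a limited number of agents. Cleo must then take an errand of each of many other agents.

## 5 Additive bads

Non-additivity among the goods does no harm. The proof is the double round-robin argument of [2, 4], with its goods phase replaced.

**Theorem 1.** *With separable utilities, additive costs and arbitrary monotone values, an EF1³ allocation exists.*

*Proof.* Envy-cycle elimination [13] gives an EF1 allocation $A^+$ of the goods whose envy graph is acyclic. Number the agents so that $a$ does not envy $b$ in $A^+$ whenever $a<b$.

Add zero-cost dummies to the bads until their number is a multiple of $n$. Let the agents repeatedly pick a cheapest remaining item, in the order $n,n-1,\dots,1$. If $a>b$, then $a$ picks before $b$ in each round, so she does not envy $b$ in $A^-$. If $a<b$, each pick of $a$ except the last costs her at most as much as $b$'s pick in the next round. Thus $A^-$ is EF1, and Lemma 1 applies. □

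## 6 Bads with setup costs

We now prove our main result.

**Theorem 2.** *For every $n\ge100$, there is a problem with $n$ agents, one pure good, pure bads with setup costs, and $m<4n/3$ items in total, with the following property. In every EF1 allocation, the agent who receives the good also receives more than $n/100$ bads, and at least $2(n-1)/3$ agents receive at most one bad. Moreover, no allocation is EF1-EF1-EF$k$ for any $k\le n/100-1$.*

Fix $n\ge100$ and put $r=\lfloor (n-1)/3\rfloor$. Let $G=\{g\}$ and $|B|=n-1+r$. Then

$$r\ge33,\qquad n\le3r+3,\qquad 4r\le|B|\le4r+2,\qquad m=n+r<4n/3.$$

We first choose a set $C_a$ of errands for each agent $a$.

**Lemma 3.** *There are sets $C_1,\dots,C_n\subseteq B$ such that*

1. *every bad belongs to $C_a$ for at most 15 agents $a$, and*
2. *for every $H\subseteq B$ with $|H|\le2r$, fewer than $r/2$ agents $a$ have $C_a\subseteq H$.*

*Proof.* Take independent, uniformly random injections $\pi_1,\dots,\pi_{15}$ from the agents to $B$. Let $C_a=\{\pi_1(a),\dots,\pi_{15}(a)\}$. Property 1 follows from injectivity.

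Fix $H$ with $|H|\le2r\le|B|/2$ and a set $X$ of $\lceil r/2\rceil$ agents. Each injection maps $X$ into $H$ with probability at most $(|H|/|B|)^{|X|}\le2^{-r/2}$. A union bound over $H$ and $X$ shows that property 2 fails with probability at most

$$2^{|B|}\cdot2^{n}\cdot2^{-15r/2}\le2^{5-r/2}<1.\qquad\square$$

The next lemma isolates what we need from the utilities.

**Lemma 4.** *Let $C_1,\dots,C_n$ be as in Lemma 3. Suppose that the following hold for every agent $a$.*

- **(C1)** *Every single bad has positive cost, and each bad in $C_a$ costs strictly less than each bad outside $C_a$.*
- **(C2)** *Each single bad costs strictly less than each set of at least two bads.*
- **(C3)** *Each set of bads disjoint from $C_a$ costs strictly less than each set of at least two bads that meets $C_a$.*
- **(C4)** *$v_a(g)-c_a(T)>-c_a(x)$ for every $T\subseteq B\setminus C_a$ and every $x\in B$.*

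*Then, in every EF1 allocation, the owner of $g$ has more than $r/32$ bads, and at least $n-1-r$ other agents have at most one bad.*

*Proof.* Let $A$ be EF1, let $h$ own $g$, and put $T=A_h^-$ and $t=|T|$. Call the other $n-1$ agents *ordinary*.

*Case 1: some ordinary agent has an empty bundle.* An ordinary agent with two or more bads would envy her after any single removal, by (C1). So every ordinary agent has at most one bad, and $t\ge|B|-(n-2)=r+1$.

*Case 2: every ordinary agent has a bad.* Since $|B|<2(n-1)$, some ordinary agent has exactly one. By (C2), an ordinary agent with three or more bads would not be EF1 towards her. So each ordinary agent has one or two bads.

Let $D$ be the set of ordinary agents with two bads, and let $H$ be the union of their bundles. Counting the bads gives $|D|=r-t$. Hence $|H|\le2r$, and at least $n-1-r$ ordinary agents have one bad. We claim that

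$$\text{every }a\in D\text{ satisfies }C_a\cap T\ne\emptyset\text{ or }C_a\subseteq H.\tag{1}$$

Suppose that $a\in D$ satisfies neither condition. Then some $z\in C_a$ lies outside $T\cup H$, so $\{z\}$ is the entire bundle of an ordinary agent. Agent $a$ envies that agent by (C2), and removing $z$ does not help. By EF1, one of her own two bads costs her at most $c_a(z)$. By (C1), this bad belongs to $C_a$. As $T$ is disjoint from $C_a$, condition (C3) now gives

$$c_a(T)<c_a(A_a).$$

So $a$ envies $h$, even after $g$ is removed from $A_h$. If she removes one of her own bads instead, she is left with a single bad $x$, and (C4) gives

$$u_a(\{x\})=-c_a(x)<v_a(g)-c_a(T)=u_a(A_h).$$

No other removal can help. This contradicts EF1 and proves (1).

By Lemma 3, at most $15t$ agents satisfy the first condition in (1), and fewer than $r/2$ satisfy the second. Therefore $r-t<15t+r/2$, that is, $t>r/32$. □

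*Proof of Theorem 2.* Fix any integer $\sigma>|B|$. For every agent $a$, put $v_a(g)=\sigma$ and

$$c_a(S)=\sigma\,|S\cap C_a|+|S\setminus C_a|+\sigma\cdot\mathbf 1[S\setminus C_a\ne\emptyset].\tag{2}$$

This is a setup cost. We check the four conditions.

- A single bad costs $\sigma$ if it is in $C_a$, and $\sigma+1$ otherwise. This gives (C1).
- A set $S$ with $|S|\ge2$ costs at least $\sigma+|S|$. This gives (C2).
- A set disjoint from $C_a$ costs at most $\sigma+|B|<2\sigma$. A set of at least two bads that meets $C_a$ costs at least $2\sigma$. This gives (C3).
- For $T\subseteq B\setminus C_a$, we have $v_a(g)-c_a(T)\ge-|B|>-\sigma$. This gives (C4).

By Lemma 4, in every EF1 allocation the owner $h$ of $g$ has $t$ bads, where

$$t>\frac r{32}\ge\frac{n-3}{96}\ge\frac n{100}.$$

Also, at least $n-1-r\ge2(n-1)/3$ other agents have at most one bad.

If $k\le n/100-1$, then $t\ge k+2$. After any $k$ removals, $h$ still has two or more bads. By (C2), she still envies, in $A^-$, every agent with at most one bad. So $A^-$ is not EF$k$. □

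This problem does have EF1 allocations. Give an agent $h$ the good and $r+1$ bads from outside $C_h$, and give one bad to everybody else. Then $h$ envies nobody, and every other agent stops envying once her only bad is removed.

Every division of the bads is trivially EF$m$, whereas Theorem 2 excludes all $k\le3m/400-1$. The order of the bound in $m$ is thus optimal.

**Corollary 1.** *Among problems with one good, setup costs and at most $m$ items, the least $k$ for which EF1-EF1-EF$k$ is always achievable is $\Theta(m)$.*

Since $\sigma$ can be arbitrarily large, the utilities of single items in (2) can be arbitrarily close, in ratio, to identical $\pm\alpha$ utilities. For additive utilities with those values, [2] obtains even EFX by parts together with Pareto-optimality.

Theorem 2 counts removed items. Under (2), the excess cost of $h$ may be numerically small. The next result shows that this is incidental, and that the bound also holds when the curvature of the costs is reversed.

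**Corollary 2.** *Theorem 2 also holds with supermodular costs, and hence submodular utilities, in place of setup costs. In that version, any $s\ge2$ bads cost each agent at least $2^{s-1}$ times as much as any single bad.*

*Proof.* Use $c'_a=2^{c_a}-1$, with $c_a$ from (2), and let $v_a(g)>c'_a(B)$. Conditions (C1)–(C3) are preserved, and (C4) is immediate.

Adding a bad raises $c_a$ by at least 1. So, for distinct $x,y\notin S$,

$$2^{c_a(S\cup\{x,y\})}\ge2^{c_a(S\cup\{x\})}+2^{c_a(S\cup\{y\})},$$

which implies supermodularity. The last claim follows from $(2^{\sigma+s}-1)/(2^{\sigma+1}-1)\ge2^{s-1}$. □

## 7 General monotone bads

We first ask when EF1³ itself can be achieved, and then bound $k$ from above.

### 7.1 Case of one removal from the bads

**Proposition 1.** *With separable utilities, an EF2-EF1-EF1 allocation exists. With two agents, an EF1³ allocation exists.*

*Proof.* Divide the goods EF1 by [13] and the bads EF1 by Lemma 2. The first claim follows from Lemma 1.

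With two agents, let agent 1 split the goods as in an EF1 allocation between two copies of herself, and let agent 2 choose a part. Divide the bads in the same way with the roles exchanged. Agent 2 has no envy over the goods and agent 1 has none over the bads, so Lemma 1 applies again. □

Theorem 2 rules out EF1³ from 200 agents onwards. The following explicit problem needs only eight agents and is almost additive.

**Proposition 2.** *For every $n\ge8$ and $\varepsilon\in(0,1)$, there is a problem with $n$ agents, separable utilities, one good and $2n-1$ bads that has no EF1³ allocation. The good is worth 1 to everybody, and every marginal cost is within $\varepsilon$ of 1.*

*Proof.* Let $q=\lfloor\log_2n\rfloor\ge3$. Identify the bads with distinct binary strings of length $q+2$. Give each agent $a$ a string $s_a$ of the same length, so that all strings

$$(x_1,\dots,x_q,\;x_1\oplus x_2,\;x_1\oplus x_3),\qquad x\in\{0,1\}^q,$$

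are used. The coordinates are distinct non-zero linear forms in $x$. So any prescribed bits in at most two positions are matched by at least $2^{q-2}\ge2$ agents.

Let $\rho_a(o)\in[0,1)$ be the binary fraction with digits $s_a\oplus o$. For distinct bads $z,y,y'$, consider the first position where $z$ differs from $y$ and the first where it differs from $y'$. At least two agents $a$ have $s_a$ equal to $z$ in these positions. Each of them satisfies

$$\rho_a(z)<\min\{\rho_a(y),\rho_a(y')\}.\tag{3}$$

Put $\delta=\varepsilon/2$ and define

$$c_a(S)=\begin{cases}1+\delta\rho_a(o)&\text{if }S=\{o\},\\ 2-\delta\min_{o\in S}\rho_a(o)&\text{if }|S|=2,\\ |S|&\text{otherwise.}\end{cases}$$

All marginal costs are within $\varepsilon$ of 1, and a larger set always costs more than a smaller one.

Suppose that $A$ is EF1³, and let $h$ own the good. In $A^-$, bundle sizes differ by at most one. So one agent $b$ has a single bad $z$, and everybody else has two bads. We find an agent $a\ne h$ with two bads such that

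$$c_a(A_h^-)<c_a(A_a^-)\qquad\text{and}\qquad c_a(A_h^-)<2.\tag{4}$$

If $h=b$, any other agent will do. Otherwise, write $A_h^-=\{y,y'\}$ and choose $a\ne b$ satisfying (3). Since $a$ is EF1 towards $b$ in $A^-$,

$$\min_{o\in A_a^-}\rho_a(o)\le\rho_a(z)<\min_{o\in A_h^-}\rho_a(o).$$

This gives $a\ne h$ and both inequalities in (4).

By the first inequality, $a$ envies $h$ even after the good is removed. By the second, $u_a(A_h)>-1$, whereas removing one of her own bads leaves her with utility at most $-1$. So $A$ is not EF1, a contradiction. □

### 7.2 Case of one good and a prime-power number of agents

The lower bound uses a growing number of agents. For one good and prime-power $n$, this cannot be avoided: adding bads alone does not make $k$ unbounded.

**Theorem 3.** *Let $n$ be a prime power. With separable utilities, one good and arbitrary monotone costs, an EF1-EF1-EF$k$ allocation exists for $k=3n^4$.*

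We use the following theorem of Özaydin [15] and Volovikov [19]. Let $n$ be a prime power, $d\ge1$ and $N=d(n-1)$. Let $J$ be the $(N+1)$-fold join of the discrete set $[n]=\{1,\dots,n\}$, and let $W=\{y\in\mathbb R^n:\sum_iy_i=0\}$. Then every continuous map $J\to W^d$ that commutes with the permutations of $[n]$ has a zero.

**Lemma 5.** *Let $n$ be a prime power, and let $f_1,\dots,f_d$ be non-decreasing set functions on $B$. Then $B$ has a partition into sets $P_1,\dots,P_n,R$ with $|R|\le d(n-1)$ such that $f_s(P_i)\le f_s(P_j\cup R)$ for all $s,i,j$.*

*Proof.* Place the bads as unit intervals along $[0,|B|]$. A point of $J$ describes $N$ cuts of this segment, together with a label from $[n]$ for each piece of positive length. Let $x_i(o)$ be the length of the part of bad $o$ labelled $i$.

Let $F_s(x_i)$ be the expectation of $f_s$ on a random set that contains each $o$ independently with probability $x_i(o)$. The map with coordinates $F_s(x_i)-\frac1n\sum_jF_s(x_j)$ is continuous and commutes with permutations of the labels. So it has a zero.

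At this zero, let $R$ consist of the bads with a cut in their interior, and let $P_i$ consist of the other bads labelled $i$. Monotonicity gives

$$f_s(P_i)\le F_s(x_i)=F_s(x_j)\le f_s(P_j\cup R).\qquad\square$$

*Proof of Theorem 3.* We may assume that the costs are strictly increasing. Indeed, add $\eta|S|$ to every cost and let $\eta\to0$. There are finitely many choices of allocation and removal sets, so one choice works for arbitrarily small $\eta$. Its weak inequalities hold in the limit.

Put $N=3n(n-1)$ and $K=(n+1)N$. For an integer $p\ge0$, define the non-decreasing function

$$c_a^{\,p}(S)=\min\{c_a(S\setminus Z):|Z|\le p\}.$$

Apply Lemma 5 to the $3n$ functions $c_a,c_a^N,c_a^K$. This gives $P_1,\dots,P_n,R$ with $|R|\le N$.

For each agent $a$ and index $i$, choose $Z_{a,i}\subseteq P_i$ of size at most $N$ with $c_a(P_i\setminus Z_{a,i})=c_a^N(P_i)$. Let *queue* $i$ list $P_i$, with the at most $nN$ items of $\bigcup_aZ_{a,i}$ last. Append $R$ to queue $n$.

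We grow bundles $X_1,\dots,X_n$, which keep their indices when they change owners.

> **Algorithm 1.** An EF1 allocation that stays close to $P_1,\dots,P_n$.
>
> 0. Set $X_n=\{g\}$, leave the other bundles empty, and assign the bundles arbitrarily.
> 1. Use Lemma 2 to obtain a non-envious agent, and let $X_i$ be her bundle. If queue $i$ is empty, end this step. Otherwise, move its first item to $X_i$ and repeat.
> 2. If step 1 ended with $i=n$, set aside $X_n$ and its owner. Run the loop of step 1 on the other $n-1$ agents and bundles, considering only envy among them.
> 3. Allocate all remaining bads by Lemma 2, using all $n$ agents.

*The result is EF1.* The initial partial allocation is EF1, and steps 1 and 3 preserve EF1 by Lemma 2. In step 2, Lemma 2 preserves EF1 among the $n-1$ active agents. The owner of $X_n$ starts step 2 without envy and remains so, since the other bundles only receive bads.

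During step 2 we have $X_n=\{g\}\cup P_n\cup R$. An active agent $a$ with bundle $X_i$ satisfies

$$c_a(X_i)\le c_a(P_i)\le c_a(P_n\cup R).$$

So removing $g$ ends any envy she has for $X_n$.

*Before step 3, each $X_j$ lacks at most $nN$ items of $P_j$.* The last loop ends with an agent $a$ who owns $X_i=P_i$ for some $i<n$ and envies no bundle in that loop. A bundle that was set aside contains all of $P_n$. For any other bundle $X_j$, the absence of envy and $v_a(g)\ge0$ give

$$c_a(P_i)\le c_a(X_j\cap B).$$

Suppose that $X_j$ lacks more than $nN$ items of $P_j$. By the order of the queue, $X_j\cap B$ is a proper subset of $P_j\setminus Z_{a,j}$. Then

$$c_a(X_j\cap B)<c_a^N(P_j)\le c_a^N(P_i\cup R)\le c_a(P_i),$$

where the last step uses $|R|\le N$. This is a contradiction.

*The bads are EF$k$.* Let $Y_i$ be the final set of bads in $X_i$. We have shown that $|P_i\setminus Y_i|\le nN$ for all $i$. It follows that $|Y_i\setminus P_i|\le N+(n-1)nN$.

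Let agent $a$ own $X_i$. Remove from $Y_i$ all items outside $P_i$, and then at most $K$ further items, so that the remaining cost is at most $c_a^K(P_i)$. For every $j$,

$$c_a^K(P_i)\le c_a^K(P_j\cup R)\le c_a(P_j\cap Y_j)\le c_a(Y_j).$$

The middle inequality holds because $P_j\cap Y_j$ omits at most $nN+N=K$ items of $P_j\cup R$. The number of removed items is at most

$$N+(n-1)nN+K=(n^2+2)\cdot3n(n-1)\le3n^4.\qquad\square$$

Theorem 3 is an existence result. We do not claim that the partition in Lemma 5 can be found efficiently.

## 8 Conclusions

We studied how far the EF1³ theorem of [2] extends to separable utilities. It survives arbitrary monotone values for the goods, as long as the costs are additive (Theorem 1). One setup charge per agent can force a linear violation on the bads (Theorem 2), and the order of this violation is optimal in the number of items (Corollary 1). Table 1 collects the results.

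**Table 1.** Guarantees with separable utilities. Key: ✓ always achievable, × not always achievable.

| Property | Costs | Goods and agents | Result |
|---|---|---|---|
| EF1³ | additive | any | ✓ Thm 1 |
| EF1³ | monotone | two agents | ✓ Prop 1 |
| EF1³ | marginals within $\varepsilon$ of 1 | one good, $n\ge8$ | × Prop 2 |
| EF1-EF1-EF$k$, $k\le n/100-1$ | setup, or supermodular | one good, $n\ge100$ | × Thm 2, Cor 2 |
| EF1-EF1-EF$k$, $k=3n^4$ | monotone | one good, $n$ a prime power | ✓ Thm 3 |
| EF2-EF1-EF1 | monotone | any | ✓ Prop 1 |

Three questions remain open. For one good and prime-power $n$, the best $k$ lies between $\Omega(n)$ and $O(n^4)$, and we do not know its order. For several goods, or for other $n$, we do not know whether any bound depending only on $n$ holds. Finally, we have not decided whether EF1³ is always achievable with three to seven agents.
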